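# The Depth of Geometric Wavelet Scattering Networks on Hyperbolic Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric scattering transform records the energy of a signal on a compact Riemannian manifold one layer at a time. We ask how the geometry of the manifold determines the number of layers that are needed. Under nonnegative Ricci curvature this number is at most logarithmic in the diameter. We prove that on closed hyperbolic surfaces of a fixed genus it is comparable to the fourth power of the diameter, uniformly over moduli space. This gives the optimal bound on the propagated norm which appears in the invariance and stability theorems for infinitely deep networks. We also show that, inside a large embedded ball, a localized signal spreads to distance of order $m^{1/4}$ in $m$ layers. A random surface of large genus $g$ therefore requires at least $c(\log g)^4$ layers. The fourth-power law depends on constant curvature: arbitrarily small changes of the curvature can make the depth exponential in the diameter.

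## 1. Introduction

The scattering transform of Mallat (2012) models a convolutional network by alternating wavelet transforms with the modulus. It has infinitely many layers, and the effect of discarding all but the first $m$ is measured by the energy that reaches layer $m$. On Euclidean space this energy has been studied in detail. It decays exponentially for Sobolev signals and suitable one-dimensional wavelets (Waldspurger, 2017; Wiatowski et al., 2018), and for uniform covering frames (Czaja and Li, 2019). The decay can be arbitrarily slow for rough signals (Führ and Getter, 2024), and for general filter banks it need not be exponential even for bandlimited signals (Getter, 2026).

Scattering transforms have also been constructed on non-Euclidean domains. For graphs with $N$ vertices, Zou and Lerman (2020) proved that the energy contracts by a factor $1-2/N$ per layer. Related upper bounds were obtained by Perlmutter et al. (2023) for other graph wavelets, and by Getter (2025) for measure spaces without sets of arbitrarily small positive measure. On compact Riemannian manifolds, Perlmutter, Gao, Wolf and Hirn (2020) defined a scattering transform from the spectrum of the Laplace–Beltrami operator; see also Chew et al. (2024). Their infinite-depth theorems contain the norm $\|U_Jf\|_{2,2}$ of all propagated signals, which they leave unestimated, and their experiments use at most three layers.

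In this paper we ask how deep that network must be on a given manifold. In Section 2 we define the required depth as the best constant in an estimate for $\|U_Jf\|_{2,2}^2$. In Section 3 we determine it, up to constants depending on the genus, for every closed hyperbolic surface. In Section 4 we follow a single localized signal through the network and obtain bounds that do not depend on the genus. We know of no earlier result which determines the order of the depth on a family of negatively curved spaces. The proofs are in the appendices.

Several of our tools come from elsewhere. Viewing energy as a measure on paths goes back to Mallat (2012), and positivity of the propagated signals is central in Waldspurger (2017). Without the modulus, the Markov chain of Section 2.2 is a repeated quantum measurement, for which martingale methods are standard (Maassen and Kümmerer, 2006; Bauer and Bernard, 2011). Our double commutator with a quadratic weight is the virial argument for Schrödinger equations (Glassey, 1977; Mourre, 1981).

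### 1.1 Notation

Throughout, $\mathcal M$ is a closed connected Riemannian manifold, $L=-\Delta$, and $\varphi_k$ are real orthonormal eigenfunctions with eigenvalues $\lambda_k$. Hyperbolic surfaces are orientable and have curvature $-1$. The hyperbolic plane is $\mathbb H$, and on it $L\ge 1/4$. Signals are real valued, and $\|f\|_{\mathbf H^1}^2=\|f\|_2^2+\|\nabla f\|_2^2$. The positive constants $c,C$ may change from line to line.

## 2. Energy propagation in geometric scattering networks

### 2.1 Defining the depth

We use the wavelets of Perlmutter et al. (2020) with their low-pass function $G(\lambda)=e^{-\lambda}$:
$$\Psi_j=h(2^jL),\quad j\in\mathbb Z,\qquad h(\lambda)=(e^{-\lambda}-e^{-2\lambda})^{1/2}.$$
Let $\Psi_\infty$ be the orthogonal projection onto $\ker L$. Telescoping gives
$$\sum_{n\le j\le\infty}\Psi_j^2=e^{-2^nL},\qquad \sum_{j\le\infty}\Psi_j^2=I. \tag{1}$$
For a path $p=(j_1,\dots,j_m)\in\mathbb Z^m$ of length $|p|=m$, let $U[p]=U[j_m]\cdots U[j_1]$, where $U[j]f=|\Psi_jf|$. The non-windowed scattering coefficients are $\overline Sf(p)=\|U[p]f\|_1$. The energy reaching layer $m$ is
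$$E_m(f)=\sum_{|p|=m}\|U[p]f\|_2^2,\qquad E_0(f)=\|f\|_2^2.$$
Iterating (1) gives, for $m\geq 1$,
$$\|f\|_2^2=\frac1{\operatorname{vol}\mathcal M}\Big[\Big(\int f\Big)^2+\sum_{1\le|p|<m}\overline Sf(p)^2\Big]+E_m(f).$$
Thus $E_m(f)$ is the energy missed by the mean and the coefficients of orders $1,\dots,m-1$. We define the *scattering depth* of $\mathcal M$ by
$$D(\mathcal M)=\sup\Big\{\sum_{m\ge0}E_m(f):\ \|f\|_{\mathbf H^1}\le1\Big\}.$$
The norm $\|U_Jf\|_{2,2}^2$ is the sum of $\|U[p]f\|_2^2$ over paths with all $j_i\le J$. Hence $D(\mathcal M)$ is the least constant such that
$$\|U_Jf\|_{2,2}^2\le D(\mathcal M)\,\|f\|_{\mathbf H^1}^2\quad\text{for all } J \text{ and } f. \tag{2}$$

### 2.2 The cascade as a Markov chain

A *state* is a function $u\in\mathbf H^1$ with $\|u\|_2=1$. From $u$, choose $j\le\infty$ with probability $\|\Psi_ju\|_2^2$. If $j$ is finite, move to $u'=|\Psi_ju|/\|\Psi_ju\|_2$. If $j=\infty$, the chain stops, and from then on all functions of the state are set to zero.

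For the chain $u_0=f,u_1,u_2,\dots$, the probability of surviving $m$ steps is $E_m(f)$. Every state after the first is nonnegative, and a nonnegative state stops with probability $\|u\|_1^2/\operatorname{vol}\mathcal M$. The same definitions apply on $\mathbb H$, where the chain never stops.

Let $\sigma_u$ be the spectral probability measure of $u$. Set
$$X(u)=\|\nabla u\|_2^2=\int\lambda\,d\sigma_u,\qquad \nu(u)=\int\frac{(\lambda-X(u))^2}{1+\lambda}\,d\sigma_u,\qquad Z(u)=\sqrt{X(u)-\lambda_{\min}},$$
where $\lambda_{\min}=0$ on a closed manifold and $\lambda_{\min}=1/4$ on $\mathbb H$. The absolute value preserves the Dirichlet energy of a real function, so $X(u_m)$ is a martingale. Its fluctuations make $Z$ decrease on average.

**Proposition 2.1.** *Every state satisfies $\mathbb EZ(u')\le Z(u)$. There is an absolute constant $c>0$ such that every nonnegative state $u$ on a closed hyperbolic surface or on $\mathbb H$ has the following properties, where $X,Z,\nu$ are evaluated at $u$.*

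1. *If $X\ge1$, then $\mathbb EZ(u')\le(1-c)Z$.*
2. *If $X\le1$ and $Z>0$, then $\mathbb EZ(u')\le Z-c\,\nu^2/Z^3$.*
3. *On $\mathbb H$, if $X\le1$, then $\nu\ge cZ^4$.*

The proof is in Appendix A. In the other direction, a nonnegative approximate eigenfunction survives for a long time.

**Proposition 2.2.** *There is an absolute constant $C$ such that, on any closed manifold, every smooth $f\ge0$ with $\|f\|_2=1$ and every $\mu>0$ satisfy*
$$E_m(f)^{1/2}\ge1-Cm\,\mu^{-2}\,\|(L-\mu)^2f\|_2.$$

The operator $L-\mu$ appears squared because the identity (1) cancels the first-order error. We give the proof in Appendix B.

## 3. Depth on hyperbolic surfaces

### 3.1 The role of curvature

For comparison, we first record the analogue of the Euclidean decay estimates. It follows from the proof of Proposition 2.1; see Appendix A.

**Proposition 3.1.** *If $\mathcal M$ has dimension $d$ and nonnegative Ricci curvature, then $D(\mathcal M)\le C(d)\log(2+\operatorname{diam}\mathcal M)$.*

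This covers the round sphere and all flat tori. Informally, a nonnegative function on such a manifold cannot have its spectrum concentrated near a positive frequency. On a hyperbolic surface, a nonnegative function spread over a length $R$ can have its spectrum concentrated within $R^{-2}$ of $1/4$. Proposition 2.2 lets it survive about $R^4$ layers. The harder task is to show that no signal of bounded frequency survives much longer.

### 3.2 Surfaces of fixed genus

The following theorem is our main result. It is proved in Appendix C.

**Theorem 3.2.** *For each $g\ge2$ there are constants $c,C>0$, depending only on $g$, such that the following hold on every closed hyperbolic surface $\mathcal M$ of genus $g$.*

*(a) For all $f\in\mathbf H^1(\mathcal M)$ and $m\ge0$,*
$$E_m(f)\le C\exp\Big(-\frac{c\,m}{(\operatorname{diam}\mathcal M)^4}\Big)\|f\|_2\|f\|_{\mathbf H^1}.$$

*(b) There is a smooth $f$ with $\|f\|_2=1$ and $\|f\|_{\mathbf H^1}\le C$ such that $E_m(f)\ge1/2$ whenever $0\le m\le c(\operatorname{diam}\mathcal M)^4$.*

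*Consequently,*
$$c\,(\operatorname{diam}\mathcal M)^4\le D(\mathcal M)\le C\,(\operatorname{diam}\mathcal M)^4.$$

No lower bound on the injectivity radius or on $\lambda_1$ is assumed. All of these surfaces have the same area and curvature, but their diameter tends to infinity when a closed geodesic is pinched. Together with (2), the theorem estimates the factor left open in the infinite-depth results of Perlmutter et al. (2020).

**Corollary 3.3.** *On closed hyperbolic surfaces of genus $g$,*
$$\sup_J\|U_Jf\|_{2,2}\le C(g)\,(\operatorname{diam}\mathcal M)^2\,\|f\|_{\mathbf H^1}.$$
*On each such surface, this is optimal up to a factor depending only on $g$.*

### 3.3 Variable curvature

Theorem 3.2(a) does not extend to pinched negative curvature, however tight the pinching. The proof of the next proposition is in Appendix D.

**Proposition 3.4.** *For every $\varepsilon>0$ there are $c>0$ and closed surfaces of genus two, with curvature in $[-1-\varepsilon,-1+\varepsilon]$ and arbitrarily large diameter, such that $D(\mathcal M)\ge\exp(c\operatorname{diam}\mathcal M)$.*

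## 4. Propagation of localized signals

The signal in Theorem 3.2(b) is designed to have frequency close to $1/4$. We now show that the network itself produces such signals from any localized input. For a fixed point $x$, let
$$E_m(f;r)=\sum_{|p|=m}\int_{B(x,r)}|U[p]f|^2.$$

**Theorem 4.1.** *Let $\mathcal M$ be a closed hyperbolic surface of any genus whose injectivity radius at $x$ is at least $R\ge4$. Let $f\in\mathbf H^1$ be supported in $B(x,1)$, with $\|f\|_2=1$ and $\|\nabla f\|_2\le\Lambda$. Then, for $m\ge1$ and $4\le r\le R$,*
$$1-C\frac{\sqrt m}{r^2}\ \le\ E_m(f;r)\ \le\ C\Big(\frac r{m^{1/4}}+\frac{\sqrt m}{R^2}\Big),$$
*where $C$ depends only on $\Lambda$.*

When $1\ll m\ll R^4$, almost all of the energy is therefore still unrecorded, and it lies at distance of order $m^{1/4}$ from $x$. The proof, in Appendix E, shows that $\mathbb EZ(u_m)\le Cm^{-1/4}$ on $\mathbb H$, so that the spectrum concentrates at $1/4$. This concentration is caused by the modulus. In a cascade without it, the expected spectral measure would equal $\sigma_f$ at every layer.

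Mirzakhani (2013) proved that, with probability tending to one as $g\to\infty$, a Weil–Petersson random surface of genus $g$ contains an embedded ball of radius $c\log g$. Taking $r=R$ in Theorem 4.1 gives the following.

**Corollary 4.2.** *There is an absolute constant $c>0$ such that a Weil–Petersson random surface of genus $g$ satisfies $D(\mathcal M)\ge c(\log g)^4$ with probability tending to one.*

## 5. Conclusion

The depth required by one fixed family of wavelets is at most logarithmic in the diameter on spheres and flat tori. It is quartic on hyperbolic surfaces of fixed genus, and it can be exponential when the curvature is only close to $-1$. Our results concern heat kernel wavelets, and we have not tracked the dependence on the genus in Theorem 3.2. In particular, we do not prove an upper bound matching Corollary 4.2.

## Appendix A. The Proof of Propositions 2.1 and 3.1

Both proofs rely on the following lemma.

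**Lemma A.1.** *For a state $u$ with $Z>0$, let $I(t)=\int(X-\lambda)e^{-t\lambda}\,d\sigma_u$. If $t=2^n$ with $n\in\mathbb Z$, then*
$$\mathbb EZ(u')\le Z\Big(1-\frac{I(t)^2}{2Z^4}\Big).$$

*Proof.* By (1), both
$$\pi_j=\|\Psi_ju\|_2^2\quad\text{and}\quad\pi_j^*=Z^{-2}\|(L-\lambda_{\min})^{1/2}\Psi_ju\|_2^2$$
are probability distributions on $\mathbb Z\cup\{\infty\}$, and $\pi^*_\infty=0$. Since $|\nabla|v||=|\nabla v|$ almost everywhere for real $v\in\mathbf H^1$, choosing $j$ gives $Z(u')^2=Z^2\pi_j^*/\pi_j$. Hence $\mathbb EZ(u')=ZA$, where $A=\sum_j(\pi_j\pi_j^*)^{1/2}$.

By Cauchy–Schwarz, $\frac12\sum_j|\pi_j-\pi_j^*|\le(1-A^2)^{1/2}$. By (1), the probabilities of $\{j\ge n\}$ under the two distributions differ by $I(t)/Z^2$. Thus $A^2\le1-I(t)^2/Z^4$, which implies the claim. ∎

*Proof of Proposition 2.1.* The first assertion follows from Lemma A.1 if $Z>0$. If $Z=0$, then $u$ is constant on a closed manifold and the chain stops.

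The heat kernel of $\mathbb H$ at distance $\rho$ is (McKean, 1970)
$$\frac{\sqrt2\,e^{-t/4}}{(4\pi t)^{3/2}}\int_\rho^\infty\frac{s\,e^{-s^2/4t}}{\sqrt{\cosh s-\cosh\rho}}\,ds.$$
The heat kernel of a closed hyperbolic surface is its sum over the deck group. In both cases, $t^{3/2}e^{t/4}$ times the kernel is nondecreasing in $t$.

Let $F(t)=\langle e^{-tL}u,u\rangle$. Since $u\ge0$, the function $t^{3/2}e^{t/4}F(t)$ is also nondecreasing. Using Jensen's inequality as well, we obtain
$$I(t)=XF(t)+F'(t)\ge\Big(X-\frac14-\frac3{2t}\Big)F(t),\qquad F(t)\ge e^{-tX}. \tag{3}$$

If $X\ge1$, take a power of two $t\in[6/X,12/X)$. Then $I(t)\ge\frac12e^{-12}X\ge\frac12e^{-12}Z^2$, and Lemma A.1 gives part 1.

For $\lambda\ge0$ we have
$$(X-\lambda)(e^{-\lambda}-e^{-X})\ge e^{-X}\frac{(\lambda-X)^2}{1+\lambda}.$$
Integrating gives $I(1)\ge e^{-X}\nu$, which proves part 2.

On $\mathbb H$, take $t=3/Z^2$ in (3). Since $\sigma_u$ is supported in $[1/4,\infty)$,
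$$\int(X-\lambda)_+\,d\sigma_u\ge e^{t/4}I(t)\ge\tfrac12e^{-3}Z^2.$$
If $X\le1$, then $\nu\ge\frac12\int(X-\lambda)_+^2\,d\sigma_u$. Part 3 now follows from Cauchy–Schwarz. ∎

*Proof of Proposition 3.1.* The inequality of Li and Yau (1986) shows that $t^{d/2}$ times the heat kernel is nondecreasing. As in (3), nonnegative states satisfy $I(t)\ge(X-d/(2t))F(t)$. Choosing a power of two $t\in[d/X,2d/X)$ gives $\mathbb EZ(u')\le\gamma Z(u)$ with $\gamma=\gamma(d)<1$.

For $m\ge1$, a surviving state $u_m$ is the absolute value of a function of mean zero. Therefore $Z(u_m)\ge\sqrt{\lambda_1}\ge\pi/\operatorname{diam}\mathcal M$, by Zhong and Yang (1984). If $\|f\|_{\mathbf H^1}\le1$, Markov's inequality and homogeneity yield
$$E_m(f)\le\min\{1,\gamma^{m-1}\operatorname{diam}\mathcal M\}.$$
Summing over $m$ completes the proof. ∎

## Appendix B. The Proof of Proposition 2.2

We first prove a lemma that is also needed in Appendices C and E. Define
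$$b(\lambda,\mu)=\sum_{j\in\mathbb Z}h(2^j\lambda)h(2^j\mu),\qquad\kappa(\lambda,\mu)=\frac{1-b(\lambda,\mu)}{(\lambda-\mu)^2}.$$
Note that $b(0,\mu)=0$. Write $\Sigma_\vartheta=\{z\ne0:|\arg z|<\vartheta\}$.

**Lemma B.1.** *Let $0<\vartheta<\pi/2$.*

1. *The functions $b$ and $\kappa$ extend holomorphically to $\Sigma_\vartheta^2$, with $|b|\le C_\vartheta$ and $|\kappa(z,z')|\le C_\vartheta(|z|+|z'|)^{-2}$. Moreover, $\lambda^2\kappa(\lambda,\lambda)\ge c$ for $\lambda>0$.*
2. *There is a complex measure $\omega$ on $\mathbb R^2$ with $\int e^{\vartheta(|s|+|s'|)}d|\omega|<\infty$ such that*
$$\lambda\mu\,\kappa(\lambda,\mu)=\int\lambda^{is}\mu^{is'}\,d\omega(s,s'),\qquad\lambda,\mu>0.$$
3. *There are functions $\alpha_s$ with $\sup_{\lambda\ge0}|\alpha_s(\lambda)|\le C(1+s^2)^{-1}$ such that*
$$\kappa(\lambda,\mu)=\int_{\mathbb R}\alpha_s(\lambda)\,\mu^{-1+is}\,ds,\qquad\lambda\ge0,\ \mu\ge1/4.$$

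*Proof.* The function $h(z)=e^{-z/2}(1-e^{-z})^{1/2}$ is holomorphic for $\operatorname{Re}z>0$, and $|h(z)|^2\le|z|e^{-\operatorname{Re}z}$. Thus $b$ is holomorphic and bounded on each $\Sigma_\vartheta^2$. Since $\sum_jh(2^jz)^2=1$,
$$1-b(z,z')=\tfrac12\sum_j\big(h(2^jz)-h(2^jz')\big)^2.$$
This vanishes to second order on the diagonal. The bound on $\kappa$ follows from the bound on $b$ when $|z-z'|\ge\epsilon(|z|+|z'|)$, with $\epsilon=\epsilon(\vartheta)$ small. Otherwise it follows from Taylor's formula and Cauchy's estimates in a larger sector. Finally,
$$\lambda^2\kappa(\lambda,\lambda)=\tfrac12\sum_j\big(2^j\lambda\,h'(2^j\lambda)\big)^2$$
is positive, continuous and invariant under $\lambda\mapsto2\lambda$. This proves part 1.

The function $e^{x+y}\kappa(e^x,e^y)$ is holomorphic for $|\operatorname{Im}x|,|\operatorname{Im}y|<\pi/2$. It is $O(e^{-|\operatorname{Re}(x-y)|})$ on smaller strips, and is unchanged when $\log2$ is added to both variables. Expand it as a Fourier integral in $x-y$ and a Fourier series in $y$. This represents it by exponentials $e^{isx+is'y}$ with $s+s'\in(2\pi/\log2)\mathbb Z$. Shifting $x$ and $y$ independently by $\pm i\vartheta'$, where $\vartheta<\vartheta'<\pi/2$, bounds the coefficients by $Ce^{-\vartheta'(|s|+|s'|)}$. This proves part 2.

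By part 1 and Cauchy's estimates, $e^y\kappa(\lambda,e^y)$ and its first two $y$-derivatives are $O(e^{-y})$, uniformly in $\lambda>0$. The same is true for $\lambda=0$, since $\kappa(0,\mu)=\mu^{-2}$. Multiply by a smooth cutoff equal to one for $e^y\ge1/4$ and zero for $e^y\le1/8$. Fourier inversion in $y$ gives part 3. ∎

*Proof of Proposition 2.2.* For $p=(j_1,\dots,j_m)$, let $c_p=\prod_ih(2^{j_i}\mu)$, and set $f_m=\sum_{|p|=m}c_pU[p]f$. Since $\sum_{|p|=m}c_p^2=1$, we have $\|f_m\|_2\le E_m(f)^{1/2}\le1$. Removing the outermost absolute value gives $f_{m+1}\ge b(L,\mu)f_m$ almost everywhere. As $f\ge0$,
$$\langle f,f_{m+1}\rangle\ge\langle f,f_m\rangle-\|(I-b(L,\mu))f\|_2.$$
By Lemma B.1, the last norm is at most $C\mu^{-2}\|(L-\mu)^2f\|_2$. The result follows from $\langle f,f_0\rangle=1$ and $\langle f,f_m\rangle\le E_m(f)^{1/2}$. ∎

## Appendix C. The Proof of Theorem 3.2

In this appendix, constants may depend on $g$ but not otherwise on $\mathcal M$. Recall that $\operatorname{vol}\mathcal M=4\pi(g-1)$. We use the following facts from Buser (1992, Theorems 4.1.1, 4.1.6 and 8.1.1).

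- There are at most $3g-3$ simple closed geodesics of length $\ell_i\le2\operatorname{arcsinh}1$. They have disjoint collars $\{|\rho|<R_i,\ \theta\in\mathbb R/\mathbb Z\}$, where $\sinh R_i=1/\sinh(\ell_i/2)$. The metric there is $d\rho^2+a^2d\theta^2$, with $a=\ell_i\cosh\rho$.
- The injectivity radius is at least $\operatorname{arcsinh}1$ outside these collars, and at least $\operatorname{arcsinh}(e^{|\rho|-R_i})$ inside them.
- At most $4g-2$ eigenvalues lie in $[0,1/4]$.

Keep only the collars with $R_i\ge10$. Let $R$ be the largest $R_i$, or $1$ if no collar is kept. Set
$$T_i=\{|\rho|\le R_i-2\},\qquad K=\mathcal M\setminus\bigcup_i\{|\rho|\le R_i-3\}.$$
The set $K$ is covered by at most $C$ balls of a fixed radius whose doubles are embedded. In each collar $a\le3$ and $a\le6e^{|\rho|-R_i}$. Thus the connected surface $\mathcal M$ is covered by at most $C$ sets of diameter at most $CR$, and it follows that
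$$cR\le\operatorname{diam}\mathcal M\le CR. \tag{4}$$
In a collar, the substitution $z=a^{1/2}\phi$ is unitary onto $\mathbf L^2(d\rho\,d\theta)$ and turns $L$ into
$$-\partial_\rho^2+\tfrac14+V-a^{-2}\partial_\theta^2,\qquad V=\frac1{4\cosh^2\rho}. \tag{5}$$

Choose smooth cutoffs $0\le\eta_i(\rho)\le1$, equal to one on $T_i$ and supported in $\{|\rho|\le R_i-1\}$, with uniformly bounded derivatives. Define the weight
$$w=\sum_i\eta_i\,(R_i^2-\rho^2).$$
Since $w\le2R(R_i-|\rho|)$ in the $i$th collar, the bound on $a$ gives
$$0\le w\le R^2,\qquad\|w\|_{16}\le CR. \tag{6}$$

The upper bound rests on the following lemma. It says that a state moves out of the collars unless it has appreciable spectral variance or an appreciable chance of stopping.

**Lemma C.1.** *Every state with $X(u)\le1$ satisfies*
$$\langle wu,u\rangle-\mathbb E\langle wu',u'\rangle\ge cR^{-2}-CR^2\big(\nu(u)^2+\|u\|_1^2\big).$$

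*Proof of Theorem 3.2.* For a large constant $A\geq 1$, let
$$\Phi(u)=\langle wu,u\rangle+AR^2\big(1+Z(u)\big),$$
with $\Phi=0$ after stopping. Let $u\ge0$.

If $X(u)\le1$, Proposition 2.1 shows that $Z$ decreases in expectation by at least $c\nu^2$. (When $Z=0$, also $\nu=0$.) By Lemma C.1,
$$\Phi(u)-\mathbb E\Phi(u')\ge cR^{-2}-CR^2(\nu^2+\|u\|_1^2)+AR^2\Big(\frac{\|u\|_1^2}{\operatorname{vol}\mathcal M}+c\nu^2\Big).$$
For $A$ large this is at least $cR^{-2}$, while $\Phi(u)\le3AR^2$.

If $X(u)\ge1$, then Proposition 2.1 and (6) give
$$\Phi(u)-\mathbb E\Phi(u')\ge cAR^2Z-R^2,$$
while $\Phi(u)\le3AR^2Z$. After fixing $A$ large, we obtain in both cases
$$\mathbb E\Phi(u')\le(1-cR^{-4})\,\Phi(u).$$

Start the chain at a state $f$. Then $u_1\ge0$ and $\mathbb E\Phi(u_1)\le CR^2\|f\|_{\mathbf H^1}$. Since $\Phi\ge R^2$ before stopping,
$$E_m(f)\le C(1-cR^{-4})^{m-1}\|f\|_{\mathbf H^1},\qquad m\ge1.$$
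Homogeneity and (4) prove (a).

If no collar is kept, (b) holds with a constant signal, since we may arrange $c(\operatorname{diam}\mathcal M)^4<1$. Otherwise, fix $0\le\chi\in C_c^\infty((1/4,1/2))$ with $\int\chi^2=1$. In the widest collar, let
$$f=a^{-1/2}R^{-1/2}\chi(\rho/R).$$
On its support, $V$ and its derivatives are $O(e^{-R/2})$. By (5),
$$\|f\|_2=1,\qquad\|f\|_{\mathbf H^1}\le C,\qquad\|(L-\tfrac14)^2f\|_2\le CR^{-4}.$$
Proposition 2.2 gives (b). Summing (a) and (b) over $m$ gives the bounds on $D(\mathcal M)$. ∎

It remains to prove Lemma C.1, for which we need two more lemmas. Define the seminorm
$$N(\phi)^2=\|\phi\|_{\mathbf H^1(K)}^2+\sum_i\|a^{-1}\partial_\theta\phi\|_{\mathbf L^2(T_i)}^2.$$

**Lemma C.2.** *There is $\lambda_*=\lambda_*(g)\in(0,1/4)$ such that the spectral projection $\Pi=\mathbf 1_{[0,\lambda_*]}(L)$ satisfies*
$$\|\Pi\phi\|_{16}\le C\|\phi\|_{8/7},\qquad\|L^{-1}(I-\Pi)\phi\|_{8/7}\le C\|\phi\|_{8/7}. \tag{7}$$
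*Moreover, for $\phi\in\mathbf H^2$,*
$$N(\phi)\le C\big(\|\phi\|_{8/7}+\|L\phi\|_{8/7}\big). \tag{8}$$

*Proof.* It suffices to consider smooth real $\phi$. The Poincaré inequality on the balls covering $K$ bounds $\|\phi\|_{\mathbf L^2(K)}^2$ by $C(\|\nabla\phi\|_2^2+\|\phi\|_1^2)$. By (5), $\|\eta_i\phi\|_2^2\le4\|\nabla(\eta_i\phi)\|_2^2$, and $\nabla\eta_i$ is supported in $K$. Therefore
$$\|\phi\|_2^2\le C\big(\|\nabla\phi\|_2^2+\|\phi\|_1^2\big).$$
Apply this to $\phi^{q/2}$, for $q\in\{8,16\}$, and use
$$\|\nabla\phi^{q/2}\|_2^2=\frac{q^2}{4(q-1)}\int\phi^{q-1}L\phi.$$
Hölder's inequality gives $\|\phi\|_q\le C(\|L\phi\|_q+\|\phi\|_{q/2})$. Interpolating the last norm between $2$ and $q$ and absorbing, we obtain
$$\|\phi\|_q\le C_1\big(\|L\phi\|_q+\|\phi\|_2\big),\qquad q\in\{8,16\}. \tag{9}$$

Set $\lambda_*=\min\{1/8,1/(2C_1)\}$. The norm $A_0$ of $\Pi:\mathbf L^2\to\mathbf L^{16}$ is finite, and (9) gives $A_0\le C_1(\lambda_*A_0+1)$. Hence $A_0\le2C_1$. By duality and $\Pi^2=\Pi$, the norm of $\Pi:\mathbf L^{16/15}\to\mathbf L^{16}$ is at most $A_0^2$. This implies the first estimate in (7). Now (9) shows that $L^{-1}(I-\Pi)$ has norm at most $C$ on $\mathbf L^8$, and duality gives the second.

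Interior elliptic estimates on the balls covering $K$, together with the two-dimensional embedding $W^{2,8/7}\subset\mathbf H^1$, bound $\|\phi\|_{\mathbf H^1(K)}$ as in (8).

For the angular term, let $\phi_*$ be $\eta_i\phi$ minus its average in $\theta$. This averaging commutes with $L$ and contracts $\mathbf L^{8/7}$, so
$$\|L\phi_*\|_{8/7}\le C\big(\|L\phi\|_{8/7}+\|\phi\|_{\mathbf H^1(K)}\big).$$
With $dy=d\rho/a$, the metric is $a^2(dy^2+d\theta^2)$. The Dirichlet integral is conformally invariant, and $a\le3$. Wirtinger's inequality in $\theta$ and the embedding $\mathbf H^1\subset\mathbf L^8$ on the flat cylinder $\mathbb R\times\mathbb R/\mathbb Z$ therefore give $\|\phi_*\|_8\le C\|\nabla\phi_*\|_2$. Since $\|\nabla\phi_*\|_2^2\le\|\phi_*\|_8\|L\phi_*\|_{8/7}$, we conclude that
$$\|\nabla\phi_*\|_2\le C\|L\phi_*\|_{8/7}.$$
On $T_i$ we have $\partial_\theta\phi_*=\partial_\theta\phi$, which proves (8). ∎

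**Lemma C.3.** *The Hermitian form $Q(\phi,\psi)=\langle[L,[L,w]]\phi,\psi\rangle$ extends to $\mathbf H^1$. It is a sum $Q_++Q_e$ of Hermitian forms satisfying*
$$cR^{-2}\|\phi\|_2^2\le Q_+(\phi,\phi)\le C\|\phi\|_{\mathbf H^1}^2,\qquad|Q_e(\phi,\psi)|\le CR\,N(\phi)N(\psi).$$

*Proof.* For smooth functions $W,w$ of $\rho$, direct computation gives
$$\big[-\partial_\rho^2+W,[-\partial_\rho^2+W,w]\big]=4\,\partial_\rho\, w''\,\partial_\rho+w''''+2w'W'. \tag{10}$$
Apply this to each angular Fourier mode in (5). With $z=a^{1/2}\phi$,
$$Q(\phi,\phi)=\sum_i\iint\Big(-4w''|z_\rho|^2+(w''''+2w'V')|z|^2-4w'\tanh\rho\;a^{-2}|z_\theta|^2\Big)d\rho\,d\theta.$$
On $T_i$ we have $w'=-2\rho$. Define
$$Q_+(\phi,\phi)=\|\phi\|_{\mathbf L^2(K)}^2+\sum_i\iint_{T_i}\big(8|z_\rho|^2-4\rho V'|z|^2\big)\,d\rho\,d\theta.$$
The remainder $Q_e=Q-Q_+$ consists of angular terms on the $T_i$ and terms supported in $K$. All its coefficients are $O(R)$, which gives its bound.

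The function $-\rho V'$ is nonnegative and bounded, which gives the upper bound for $Q_+$. Comparing $z$ with its values on the strip $R_i-3<\rho<R_i-2$, which lies in $K$, yields
$$\iint_{T_i}|z|^2\le CR\,\|\phi\|_{\mathbf L^2(K)}^2+CR^2\iint_{T_i}|z_\rho|^2.$$
This gives the lower bound. ∎

We also use the multiplier theorem of Cowling (1983); see Carbonaro and Dragičević (2017, Theorem 1) for a stronger statement. If $1<q<\infty$ and $\pi|1/q-1/2|<\vartheta<\pi/2$, then every bounded holomorphic function $F$ on $\Sigma_\vartheta$, with any assigned value $F(0)$, satisfies
$$\|F(L)\|_{q\to q}\le C(q,\vartheta)\Big(\sup_{\Sigma_\vartheta}|F|+|F(0)|\Big). \tag{11}$$
The constant is the same for all generators of symmetric contraction semigroups, and hence for all $\mathcal M$. We take $q=8/7$ and fix $\vartheta\in(3\pi/8,\pi/2)$.

*Proof of Lemma C.1.* The absolute value does not change $\langle w\phi,\phi\rangle$. The quantity to be estimated is therefore $\mathcal B(u,u)$, where
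$$\mathcal B(\phi,\psi)=\langle w\phi,\psi\rangle-\sum_{j\in\mathbb Z}\langle w\Psi_j\phi,\Psi_j\psi\rangle.$$
This form is bounded on $\mathbf L^2$, and $\mathcal B(u,u)\ge-R^2$. By enlarging $C$ in the lemma, we may thus assume that $\|u\|_1$ is smaller than any fixed constant.

Interpolation gives $\|u\|_{8/7}\le\|u\|_1^{3/4}$, so by (7) we may assume $\|\Pi u\|_2^2\le1/4$. Set
$$u_+=(I-\Pi)u,\qquad v=L^{-1}u_+.$$
Then $X\ge3\lambda_*/4$. Since $X\le1$, we also have $\sigma_u((\lambda_*,4])\ge1/2$. Together with (7), this gives
$$\|v\|_2^2\ge1/32,\qquad\|u_+\|_{8/7}+\|v\|_{8/7}\le C\|u\|_1^{3/4}. \tag{12}$$

We first treat the low frequencies. If $\lambda_k\le\lambda_*$, then $\|\varphi_k\|_{16}\le C$ by (7). Using Hölder's inequality, (6), (11) and Lemma B.1, we find
$$|\mathcal B(\varphi_k,\psi)|=\big|\langle w\varphi_k,(I-b(\lambda_k,L))\psi\rangle\big|\le C\|w\|_{16}\|\varphi_k\|_{16}\|\psi\|_{8/7}\le CR\|\psi\|_{8/7}.$$
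There are at most $4g-2$ such eigenfunctions, and $|\langle u,\varphi_k\rangle|\le C\|u\|_{8/7}$ for each. Hence
$$|\mathcal B(u,u)-\mathcal B(u_+,u_+)|=|\mathcal B(\Pi u,u+u_+)|\le CR\|u\|_1^{3/2}. \tag{13}$$

For positive eigenvalues,
$$\mathcal B(\varphi_k,\varphi_l)=\big(1-b(\lambda_k,\lambda_l)\big)\langle w\varphi_k,\varphi_l\rangle=\kappa(\lambda_k,\lambda_l)\,Q(\varphi_k,\varphi_l).$$
Part 2 of Lemma B.1 now gives
$$\mathcal B(u_+,u_+)=\int Q(L^{is}v,L^{-is'}v)\,d\omega(s,s'). \tag{14}$$
Indeed, this holds for finite sums of eigenfunctions, and both sides are continuous in $u_+\in\mathbf L^2$.

By (8), (11) and (12), $N(L^{is}v)\le Ce^{\vartheta|s|}\|u\|_1^{3/4}$. The contribution of $Q_e$ to (14) is thus at most $CR\|u\|_1^{3/2}$ in absolute value.

To handle $Q_+$, write $L^{is}v=X^{is}v+e_s$. For $\lambda>\lambda_*$ and $X\ge3\lambda_*/4$ we have $|\lambda^{is}-X^{is}|\le C|s||\lambda-X|$. Therefore
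$$Q_+(e_s,e_s)\le C\int_{\lambda>\lambda_*}\frac{1+\lambda}{\lambda^2}\,|\lambda^{is}-X^{is}|^2\,d\sigma_u\le Cs^2\nu.$$
By Cauchy–Schwarz for the nonnegative form $Q_+$, the real part of its contribution to (14) is at least
$$X^2\kappa(X,X)\,Q_+(v,v)-C\sqrt{\nu\,Q_+(v,v)}-C\nu\ \ge\ c\,Q_+(v,v)-C\nu.$$
Lemma C.3 and (12) give $Q_+(v,v)\ge cR^{-2}$. Combining these estimates with (13), we obtain
$$\mathcal B(u,u)\ge cR^{-2}-C\nu-CR\|u\|_1^{3/2}.$$
Finally,
$$\nu=(R^{-2})^{1/2}(R^2\nu^2)^{1/2},\qquad R\|u\|_1^{3/2}=(R^{-2})^{1/4}(R^2\|u\|_1^2)^{3/4},$$
so Young's inequality completes the proof. ∎

## Appendix D. The Proof of Proposition 3.4

*Proof.* Fix $\beta\in C_c^\infty(\mathbb R)$ with $\beta'=-1$ on $[1,2]$, and let $\delta\in(0,1/2)$ and $S\ge1$. Take a hyperbolic surface of genus two whose widest collar has half-width $R$ much larger than $S$. In that collar, replace $\ell\cosh\rho$ by
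$$a(\rho)=\ell\cosh\rho\;e^{\delta S\beta(\rho/S)}.$$
Put $\tau=a'/a=\tanh\rho+\delta\beta'(\rho/S)$. The curvature is $-\tau'-\tau^2=-1+O(\delta)$, uniformly in $S$ and $\ell$. Fix $\delta$ so that the error is at most $\varepsilon$.

On functions of $\rho$, the substitution $z=a^{1/2}\phi$ turns $L$ into
$$-\partial_\rho^2+\tfrac12\tau'+\tfrac14\tau^2=(\partial_\rho-\tau/2)^*(\partial_\rho-\tau/2).$$
This operator does not depend on $\ell$, and we consider it on $\mathbf L^2(\mathbb R)$. Its potential tends to $1/4$ at infinity. On $[S,2S]$ the potential tends uniformly to $(1-\delta)^2/4$ as $S\to\infty$.

For a fixed large $S$, the min-max principle therefore gives a lowest eigenvalue $\mu<1/4$. We have $\mu>0$, because $a^{1/2}\notin\mathbf L^2(\mathbb R)$. The corresponding eigenfunction $z$ is positive, and it decays exponentially together with its derivatives.

Cut off $a^{-1/2}z$ near $|\rho|=R$ and normalize. This gives a smooth state $f\ge0$ with $\|f\|_{\mathbf H^1}\le C$ and $\|(L-\mu)^2f\|_2\le Ce^{-cR}$. By Proposition 2.2, $D(\mathcal M)\ge ce^{cR}$. The new metric is bi-Lipschitz to the old one with a constant independent of $\ell$, so its diameter is comparable to $R$. Letting $\ell\to0$ completes the proof. ∎

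## Appendix E. The Proof of Theorem 4.1

In this appendix, constants depend only on $\Lambda$. Identify $B(x,R)$ with a ball in $\mathbb H$, with polar coordinates $(\rho,\theta)$, and regard $f$ also as a function on $\mathbb H$. We mark operators on $\mathbb H$ with a tilde. Let $\tilde u_n$ be the chain on $\mathbb H$ started at $f$, and put
$$\Gamma=(\tilde L-\tfrac14)\tilde L^{-1},\qquad\text{so that } 0\le\Gamma\le I.$$
Fix a smooth function $0\le\chi_0\le1$, equal to one on $[0,1/2]$ and supported in $[0,1)$. For $4\le r\le R$, multiplication by $\chi=\chi_0(\rho/r)$ defines a contraction from $\mathbf L^2(\mathbb H)$ to $\mathbf L^2(\mathcal M)$. The proof relies on two lemmas.

**Lemma E.1.** *For $m\ge1$,*
$$\mathbb EZ(\tilde u_m)\le Cm^{-1/4},\qquad\sum_{n=0}^{m-1}\big(\mathbb E\|\Gamma\tilde u_n\|_2^2\big)^{1/2}\le C\sqrt m.$$

**Lemma E.2.** *Let $\Theta=\chi-\sum_{j\in\mathbb Z}\Psi_j\chi\tilde\Psi_j$. If $v$ and $\partial_\theta v$ belong to $\mathbf L^2(\mathbb H)$, then*
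$$\|\Theta v\|_2\le Cr^{-2}\|\Gamma v\|_2+Cr^{-4}\big(\|v\|_2+\|\partial_\theta v\|_2\big).$$

*Proof of Theorem 4.1.* Write $v_p=\tilde U[p]f$. Rotations commute with $\tilde\Psi_j$, and the absolute value preserves $|\partial_\theta v|$. Hence, for every $n$,
$$\sum_{|p|=n}\|v_p\|_2^2=1,\qquad\sum_{|p|=n}\|\partial_\theta v_p\|_2^2=\|\partial_\theta f\|_2^2\le C.$$
Consider the overlap of the two cascades,
$$O_n=\sum_{|p|=n}\langle\chi v_p,U[p]f\rangle,\qquad O_0=1.$$
Since $\chi\ge0$, removing the last absolute value in both factors can only decrease $O_{n+1}$. Therefore
$$O_{n+1}\ge O_n-\sum_{|p|=n}\langle\Theta v_p,U[p]f\rangle\ge O_n-Cr^{-2}\big(\mathbb E\|\Gamma\tilde u_n\|_2^2\big)^{1/2}-Cr^{-4},$$
by Cauchy–Schwarz and Lemma E.2. Lemma E.1 now gives $1-O_m\le C(\sqrt m/r^2+m/r^4)$. As $O_m\ge0$, this implies
$$1-O_m\le C\sqrt m/r^2. \tag{15}$$
By Cauchy–Schwarz, $E_m(f;r)\ge O_m^2\ge1-2(1-O_m)$. This is the lower bound.

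For the upper bound, let $\chi_R$ be the cutoff at radius $R$. By (15),
$$\sum_{|p|=m}\|U[p]f-\chi_Rv_p\|_2^2\le C\sqrt m/R^2. \tag{16}$$
The substitution $z=(\sinh\rho)^{1/2}\phi$ turns $\tilde L-\frac14$ into
$$-\partial_\rho^2+W,\qquad W=-\frac{1}{\sinh^2\rho}\Big(\frac14+\partial_\theta^2\Big). \tag{17}$$
The one-dimensional Hardy inequality then gives, for every state $u$ on $\mathbb H$,
$$Z(u)^2\ge\frac14\int\Big(\frac1{\rho^2}-\frac1{\sinh^2\rho}\Big)u^2\ge\frac c{r^2}\int_{\rho<r}u^2;$$
compare Berchio et al. (2017). Here one first takes $u\in C_c^\infty(\mathbb H\setminus\{x\})$, which is dense in $\mathbf H^1$. It follows that
$$\int_{\rho<r}u^2\le\min\{1,Cr^2Z(u)^2\}\le CrZ(u).$$
By Lemma E.1, $\sum_{|p|=m}\int_{\rho<r}v_p^2\le Crm^{-1/4}$. Together with (16), this proves the upper bound. ∎

*Proof of Lemma E.1.* Every state on $\mathbb H$ has $Z>0$, since $1/4$ is not an eigenvalue. For a nonnegative state, let $\delta=\nu^2/Z^3$ if $X\le1$, and $\delta=Z$ otherwise. Proposition 2.1 gives
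$$\mathbb EZ(u')\le Z-c\delta,\qquad\delta\ge cZ\min\{Z,1\}^4. \tag{18}$$
The numbers $\bar Z_n=\mathbb EZ(\tilde u_n)$ are nonincreasing and at most $\Lambda$. The event $Z(\tilde u_n)\ge\bar Z_n/2$ contributes at least $\bar Z_n/2$ to this expectation. Thus, for $n\ge1$,
$$\bar Z_n-\bar Z_{n+1}\ge c\,\mathbb E\delta(\tilde u_n)\ge c\bar Z_n^5.$$
This implies $\bar Z_{n+1}^{-4}\ge\bar Z_n^{-4}+c$. Hence, for $k\ge1$,
$$\bar Z_k\le Ck^{-1/4},\qquad\sum_{n\ge k}\mathbb E\delta(\tilde u_n)\le Ck^{-1/4}. \tag{19}$$

We claim that every nonnegative state satisfies
$$\|\Gamma u\|_2^2\le C\big(k^{1/4}\delta(u)+k^{-1}\big),\qquad k\ge1. \tag{20}$$
This is clear if $X>1$, because then $\delta\ge\sqrt3/2$. If $X\le1$, then $\lambda\ge1/4$ and part 3 of Proposition 2.1 give
$$\|\Gamma u\|_2^2\le\int\frac{2(\lambda-X)^2+2Z^4}{\lambda^2}\,d\sigma_u\le C(\nu+Z^4)\le C\nu.$$
Moreover,
$$\nu=(\delta Z^3)^{1/2}\le k^{1/4}\delta+k^{-1/4}Z^3\le k^{1/4}\delta+k^{1/4}Z^5+k^{-1},$$
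where the last step distinguishes $Z\ge k^{-1/4}$ from $Z<k^{-1/4}$. Since $Z^5\le C\delta$ by (18), this proves (20).

By (19) and (20), $\sum_{k\le n<2k}\mathbb E\|\Gamma\tilde u_n\|_2^2\le C$. By Cauchy–Schwarz, the sum of the square roots over this block is at most $C\sqrt k$. We sum over the powers of two $k<m$ and note that the term $n=0$ is at most one. ∎

*Proof of Lemma E.2.* Let $P=L^2\chi-2L\chi\tilde L+\chi\tilde L^2$. Since $L$ and $\tilde L$ agree on the ball, $P$ is a second-order differential operator with coefficients supported in $r/2\le\rho<r$. For each eigenfunction $\varphi_k$ of $\mathcal M$, including the constant one,
$$\langle\Theta v,\varphi_k\rangle=\big\langle\chi\,(\lambda_k-\tilde L)^2\kappa(\lambda_k,\tilde L)v,\varphi_k\big\rangle=\big\langle P\,\kappa(\lambda_k,\tilde L)v,\varphi_k\big\rangle.$$
Here $\kappa(\lambda_k,\tilde L)v$ lies in the domain of $\tilde L^2$, by Lemma B.1. Part 3 of that lemma now gives
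$$\Theta v=\int_{\mathbb R}\alpha_s(L)\,P\,\tilde L^{-1+is}v\,ds.$$
As $\int\|\alpha_s(L)\|_{2\to2}\,ds\le C$, it suffices to bound $\|P\phi\|_2$ for $\phi=\tilde L^{-1+is}v$, uniformly in $s$. The spectral theorem gives
$$\|(\tilde L-\tfrac14)\phi\|_2=\|\Gamma v\|_2,\qquad\|\phi\|_2\le4\|v\|_2,\qquad\|\nabla\partial_\theta\phi\|_2\le2\|\partial_\theta v\|_2.$$

Let $z=(\sinh\rho)^{1/2}\phi$. By (10) and (17), $P\phi$ corresponds to
$$4\chi''z_{\rho\rho}+4\chi'''z_\rho+\chi''''z+2\chi'W'z. \tag{21}$$
We take all norms of $z$ over $\{\rho\ge r/2\}$. Since $|\partial_\theta^2\phi|\le\sinh\rho\,|\nabla\partial_\theta\phi|$,
$$\|Wz\|+\|W'z\|\le Ce^{-r/2}\big(\|v\|_2+\|\partial_\theta v\|_2\big).$$
Equation (17) and interpolation on the half-line give
$$\|z_{\rho\rho}\|\le\|\Gamma v\|_2+\|Wz\|,\qquad\|z_\rho\|\le C\big(r\|z_{\rho\rho}\|+r^{-1}\|z\|\big).$$
Substituting these bounds into (21), and using $|\chi^{(n)}|\le Cr^{-n}$ for $n\le4$, proves the lemma. ∎
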